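\documentclass[10pt]{article}
\usepackage[a4paper, total={6.6in, 9in}]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\R{{\mathbb R}}
\def\LL{{\mathbb L}}
\def\lg{\mathfrak{g}}
\def\lh{\mathfrak{h}}
\def\lb{\mathfrak{b}}
\def\lr{\mathfrak{r}}
\def\lsl{\mathfrak{sl}}
\def\e{\mathbf{e}}
\def\eps{\varepsilon}
\def\lam{\lambda}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\intt}{\operatorname{int}}
\newcommand{\spann}{\operatorname{span}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\pr}[2]{\langle #1, #2\rangle}

\title{Lorentzian distance on the Lobachevsky space\\ for an arbitrary anti-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
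\maketitle

\begin{abstract}
We consider left-invariant Lorentzian problems given by an arbitrary anti-norm on the Lobachevsky space of any dimension. All normal extremal trajectories are shown to be optimal, and the distance in the interior of the attainable set is found. Among the simply connected Lie groups that carry a chronological left-invariant Lorentzian metric, we classify those on which the timelike geodesics of every such metric are optimal.
\end{abstract}

\tableofcontents

\section{Introduction}

A Lorentzian problem asks for the longest curve between two points among the curves with velocities in a prescribed cone. In the classical setting, length is measured by a quadratic form \cite{beem}. More generally, it is measured by an anti-norm, that is, a concave homogeneous function on the cone. The Pontryagin maximum principle supplies candidates for the longest curves, but it does not tell which of them are optimal.

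Sachkov \cite{sachkov} solved the problem for left-invariant quadratic forms on the Lobachevsky plane, viewed as the affine group of the line. He proved that all extremal trajectories are optimal, computed the distance, and found the points which no longest curve reaches. Left-invariant quadratic forms on the higher-dimensional Lobachevsky spaces have constant curvature by a theorem of Nomizu \cite{nomizu}, so they lead to the classical model spaces. For general anti-norms such models are not available. Their extremals were studied by Podobryaev \cite{pod1}, and on the Lobachevsky plane they were computed by Ladeishchikov, Lokutsievskiy and Prilepin \cite{llp}. Longest curves are known to exist if the cone meets the derived algebra only at zero \cite{lp, pod2}. To our knowledge, optimality of the extremals and the distance have not been determined for a general anti-norm, even on the plane.

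We extend the main result of \cite{sachkov} to every dimension and every anti-norm, with no assumption of smoothness or strict concavity. All normal extremal trajectories are optimal (Th.~\ref{th:opt}). The distance from the identity to an interior point $q=(x,y)$ of the attainable set is
$$
d(q)=\min_{p\in C^*\setminus\{0\}}\ \int_0^{\pr{p}{q-\Id}/y}\frac{dz}{\nu^*(p-z\e)},
$$
where $C^*$ is the dual cone, $\nu^*$ is the dual anti-norm extended by zero, and $\e=dy$ (Th.~\ref{th:dist}). Boundary points reduce to a problem of smaller dimension.

We also determine on which other groups the optimality theorem holds. Among connected Lie groups, it holds for all left-invariant Lorentzian metrics only on vector groups and Lobachevsky spaces (Cor.~\ref{cor:all}). A finer question arises if the metrics with closed timelike curves are discarded. Among the simply connected groups on which some metric then remains, exactly the following join the list: the three-dimensional Heisenberg group and the groups $\R^{n}\rtimes_A\R$ where $A$ has no real eigenvalues (Th.~\ref{th:class}).

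The paper is organized as follows. Sections \ref{sec:def} and \ref{sec:lob} introduce the problem and the groups. Attainable sets and existence of maximizers are treated in Sections \ref{sec:att} and \ref{sec:exist}, and extremals in Sec.~\ref{sec:geod}. Their optimality is proved in Sec.~\ref{sec:max} by the classical method of calibrations. Section \ref{sec:dist} deals with the distance, Sec.~\ref{sec:groups} with the classification of groups, and Sec.~\ref{sec:ex} with four examples.

\section{Lorentzian geometry of anti-norms}\label{sec:def}

Let $G$ be a connected Lie group with Lie algebra $\lg$, $\dim G\ge 2$. Let $C\subset\lg$ be a closed convex cone with nonempty interior that contains no lines. An \emph{anti-norm} is a concave, positively homogeneous, upper semicontinuous function $\nu: C\to[0,+\infty)$ that is not identically zero. It is positive on $\intt C$ and need not vanish on $\partial C$. A time-oriented Lorentzian metric $g$ gives the anti-norm $\nu=\sqrt{-g}$ on its future cone. All anti-norms and metrics below are left-invariant.

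Let $C^*=\{p\in\lg^*\mid p|_C\ge0\}$ and
$$
\nu^*(p)=\inf\{\pr pu\mid u\in C,\ \nu(u)\ge1\}\quad\text{for }p\in C^*,\qquad \nu^*(p)=0\quad\text{for }p\notin C^*.
$$
This function is upper semicontinuous on $\lg^*$, concave on $C^*$ and positive on $\intt C^*$. It satisfies
\begin{equation}\label{young}
\pr pu\ge\nu^*(p)\,\nu(u),\qquad p\in C^*,\quad u\in C.
\end{equation}
On $\intt C^*$ its superdifferential is nonempty and locally bounded, and it equals (see \cite[\S\S 23, 24]{rock})
$$
\partial\nu^*(p)=\{u\in C\mid \nu(u)=1,\ \pr pu=\nu^*(p)\}.
$$

A Lipschitzian curve $q(t)$ is \emph{admissible} if its control $u(t)=L_{q(t)*}^{-1}\dot q(t)$ lies in $C$ a.e. Its length is $l=\int\nu(u)\,dt$. The attainable set $J^+$ consists of the endpoints of admissible curves starting at the identity $\Id$, and $I^+=\intt J^+$. For $q\in J^+$, the distance $d(q)$ is the supremum of the lengths of admissible curves from $\Id$ to $q$. An admissible curve is \emph{optimal}, or a \emph{length maximizer}, if no admissible curve with the same endpoints is longer. A piecewise $C^1$ curve with control in $\intt C$ is \emph{timelike}. The anti-norm is \emph{chronological} if there are no closed timelike curves.

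Put $h_v(\lam)=\pr{\lam}{L_{q*}v}$ for $\lam\in T_q^*G$. An admissible curve is an \emph{extremal trajectory} if it has a lift $\lam_t\in T^*_{q(t)}G$ that solves the Hamiltonian system of $h_{u(t)}$ and satisfies
\begin{equation}\label{pmp}
h_v(\lam_t)\ge\kappa\,\nu(v)\quad\text{for all }v\in C\text{ and all }t,\qquad h_{u(t)}(\lam_t)=\kappa\,\nu(u(t))\quad\text{a.e.},
\end{equation}
where $\kappa\in\{0,1\}$ and $(\lam_t,\kappa)\ne0$. It is \emph{normal} if $\kappa=1$ and \emph{abnormal} if $\kappa=0$. Future directed timelike geodesics of a Lorentzian metric are normal extremal trajectories.

\begin{lemma}[Pontryagin maximum principle]\label{lem:pmp}
A nonconstant length maximizer is an extremal trajectory.
\end{lemma}
\begin{proof}
Both notions are invariant under reparametrization. So we fix $\tau\in\intt C^*$ and assume that $\pr\tau u\equiv1$. Then $(u,\nu(u))$ is an optimal control in the fixed time problem $\dot q=L_{q*}v$, $\int w\,dt\to\max$, with the compact control set
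$$
\{(v,w)\mid v\in C,\ \pr\tau v\le2,\ 0\le w\le\nu(v)\}.
$$
By the usual maximum principle \cite{as}, there is a nonzero pair $(\lam_t,\kappa)$ such that this control maximizes the linear function $\kappa w-h_v(\lam_t)$ for a.e.\ $t$. The control set contains the multiples of $(u,\nu(u))$ with factors in $[0,2]$, so the maximum is zero. This gives \eqref{pmp} a.e., and the inequality extends to all $t$ by continuity.
\end{proof}

\section{Lobachevsky space}\label{sec:lob}

For a real $n\times n$ matrix $A$, let $G_A=\R^n\rtimes_A\R$ be the group with the product $(x,s)(x',s')=(x+e^{sA}x',s+s')$. These are the simply connected groups whose Lie algebra has an Abelian ideal of codimension one.

All nonzero scalar matrices give the same group, the \emph{Lobachevsky space}
$$
\LL^{n+1}=\{(x,y)\in\R^n\times\R\mid y>0\},\qquad (x,y)(x',y')=(x+yx',yy'),\qquad \Id=(0,1).
$$

\begin{lemma}[Milnor \cite{milnor}, Example 1.7; see also \cite{nomizu}]\label{lem:milnor}
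A real Lie algebra satisfies $[X,Y]\in\spann(X,Y)$ for all $X,Y$ iff it is Abelian or is the Lie algebra of a Lobachevsky space.
\end{lemma}

In Sections \ref{sec:att}--\ref{sec:dist} we take $G=\LL^{n+1}$, $n\ge1$, with an arbitrary anti-norm. We regard $G$ as a half-space in $V=\R^{n+1}$ and identify $\lg$ with $V$. The last coordinate of $v\in V$ is written as $y(v)=\pr\e v$, where $\e=dy\in V^*$. The problem takes the form
\begin{equation}\label{problem}
\dot q=yu,\quad u\in C,\qquad q(0)=\Id,\quad q(t_1)=q_1,\qquad l=\int_0^{t_1}\frac{\nu(\dot q)}{y}\,dt\to\max.
\end{equation}

\section{Attainable sets}\label{sec:att}

By \eqref{problem}, a Lipschitzian curve in $G$ is admissible iff all its increments lie in $C$. Hence
$$
J^+=(\Id+C)\cap G,\qquad I^+=(\Id+\intt C)\cap G,
$$
and every admissible curve from $\Id$ to $q$ stays in the compact convex set
$$
\Delta(q)=(\Id+C)\cap(q-C)\subset V.
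$$
Let $m(q)$ be the minimum of $y$ on $\Delta(q)$. We split $J^+$ into the sets
$$
D=\{m>0\},\qquad F=\{m=0\},\qquad E=\{m<0\},
$$
which generalize the sets with the same names in \cite{sachkov}.

\begin{proposition}
The equality $J^+=D$ holds iff the hyperplane $\{y=0\}$ does not meet $\intt C$.
\end{proposition}
\begin{proof}
If the hyperplane misses $\intt C$, then $y$ does not change sign on $C$, and $m(q)=\min(1,y(q))$. Otherwise there are $v_\pm\in C$ with $y(v_\pm)=\pm2$, and $\Id+v_-+v_+\in E$.
\end{proof}

The next statement allows us to concentrate on endpoints in $I^+$.

\begin{proposition}\label{prop:face}
Let $q\in J^+\setminus I^+$, $q\ne\Id$. Let $C'$ be the smallest face of $C$ containing $q-\Id$, and let $V'=\spann C'$.
\begin{itemize}
\item[$(1)$] If $\dim V'=1$, or $\nu|_{C'}=0$, or $y|_{V'}=0$, then the segment from $\Id$ to $q$ is optimal.
\item[$(2)$] Otherwise the problem with endpoint $q$ coincides with problem \eqref{problem} for the anti-norm $\nu|_{C'}$ on the Lobachevsky space $(\Id+V')\cap G$, and $q$ is an interior point of the attainable set of that problem.
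\end{itemize}
\end{proposition}
\begin{proof}
If $v$ is an increment of an admissible curve from $\Id$ to $q$, then both $v$ and $q-\Id-v$ lie in $C$, so $v\in C'$. Thus the control lies in $C'$. In the three cases of (1), respectively, the curve is unique, all lengths vanish, or $y\equiv1$ and Jensen's inequality applies. In case (2), choose linear coordinates on $V'$ with last coordinate $y$, and note that $q-\Id$ lies in the relative interior of $C'$.
\end{proof}

\section{Existence of length maximizers}\label{sec:exist}

The first item below uses the Filippov-type argument of \cite{lp}, and the second one uses the broken lines of \cite{sachkov}.

\begin{theorem}\label{th:exist}
\begin{itemize}
\item[$(1)$] If $q_1\in D$, then there is a length maximizer from $\Id$ to $q_1$.
\item[$(2)$] If $q_1\in E\cap I^+$, then $d(q_1)=+\infty$, so there is no such maximizer.
\end{itemize}
\end{theorem}
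\begin{proof}
(1) Assume $q_1\neq\Id$ and fix $\tau\in\intt C^*$. Parametrize the curves $q^k$ of a maximizing sequence so that $\pr{\tau}{\dot q^k}=1$. They are then defined on a common interval, and $(\dot q^k,\nu(\dot q^k))$ takes values in the compact convex set $\{(v,w)\mid v\in C,\ \pr\tau v=1,\ 0\le w\le\nu(v)\}$. A subsequence converges weakly$^*$ in $L^\infty$ to a function $(\dot q,w)$ with values in the same set, and $q^k\to q$ uniformly. Since $y(q^k)\ge m(q_1)>0$, also $1/y(q^k)\to1/y(q)$ uniformly. Therefore $l(q)\ge\int w/y(q)\,dt=\lim l(q^k)$.

(2) The midpoint of $\Id$ and $q_1$ is interior to $\Delta(q_1)$, and $m(q_1)<0$. So there is $b\in\intt\Delta(q_1)$ with $y(b)=0$. The function $y$ has opposite signs on the vectors $b-\Id,\ q_1-b\in\intt C$, hence it vanishes on some $v\in\intt C$. We take $v$ so short that $b+v\in\intt\Delta(q_1)$, and put $b_\eps=b+(0,\eps)$. For small $\eps>0$ the broken line with vertices $\Id$, $b_\eps$, $b_\eps+v$, $q_1$ is admissible, and its length is at least $\nu(v)/\eps$.
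\end{proof}

\section{Geodesics}\label{sec:geod}

\subsection{Auxiliary functions}

For $p\in V^*$, $z\in\R$ and $q=(x,y)\in G$, put
$$
p_z=p-z\e,\qquad z_p(q)=\frac{\pr{p}{q-\Id}}{y}.
$$
The level sets of $z_p$ lie in hyperplanes, because
\begin{equation}\label{level}
\pr{p_z}{q}-\pr{p}{\Id}=y\,(z_p(q)-z).
\end{equation}
Along a curve $\dot q=yu$ starting at $\Id$, the function $z(t)=z_p(q(t))$ solves the linear Cauchy problem
\begin{equation}\label{dz}
\dot z=\pr{p_z}{u},\qquad z(0)=0.
\end{equation}

\begin{lemma}\label{lem:wedge}
Let $q_1\in J^+$, $Z=z_p(q_1)$, and $p,p_Z\in C^*$. Then
\begin{equation}\label{wedge}
\pr{p}{b-\Id}+\pr{p_Z}{q_1-b}=Z\,y(b),\qquad b\in\Delta(q_1),
\end{equation}
and both terms on the left are nonnegative. Along any admissible curve from $\Id$ to $q_1$, the function $z(t)$ is nondecreasing and runs from $0$ to $Z$.
\end{lemma}
\begin{proof}
By \eqref{level}, $\pr{p_Z}{q_1}=\pr p\Id$, which gives \eqref{wedge}. Dividing by $y(b)$, we get $0\le z_p\le Z$ on $\Delta(q_1)\cap G$. So $p_{z(t)}\in C^*$, and $\dot z\ge0$ by \eqref{dz}.
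\end{proof}

We call an admissible curve starting at $\Id$ \emph{$p$-calibrated} if
\begin{equation}\label{cal}
\pr{p_{z(t)}}{u(t)}=\nu^*(p_{z(t)})\,\nu(u(t))\quad\text{a.e.}
\end{equation}
This property does not change when $p$ is multiplied by a positive number.

\subsection{Abnormal and normal extremals}

\begin{proposition}\label{prop:extr}
Consider an extremal trajectory from $\Id$ to $q_1$, and let $p=\lam_0$. Then $\lam_t=p_{z(t)}$.
\begin{itemize}
\item[$(1)$] In the abnormal case $q_1\notin I^+$.
\item[$(2)$] In the normal case $y(t)\,\nu^*(p_{z(t)})\ge1$ for all $t$, and the trajectory is $p$-calibrated.
\end{itemize}
\end{proposition}
\begin{proof}
Since $h_u=y\pr\lam u$, the adjoint equation is $\dot\lam=-\pr\lam u\e$. By \eqref{dz}, its solution is $p_{z(t)}$.

If $\kappa=0$, then $p\in C^*\setminus\{0\}$ and $\dot z=0$ by \eqref{pmp}. Thus $\pr{p}{q_1-\Id}=0$ and $q_1-\Id\in\partial C$.

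If $\kappa=1$, then the inequality in \eqref{pmp} says that $y\nu^*(p_z)\ge1$. The equality in \eqref{pmp} and \eqref{young} give $\nu(u)=y\pr{p_z}{u}\ge y\nu^*(p_z)\nu(u)\ge\nu(u)$, and \eqref{cal} follows.
\end{proof}

\subsection{Parametrization of geodesics}

For $n=1$, explicit formulas for the extremals in terms of convex trigonometry were found in \cite{llp}. In any dimension we have the following description.

\begin{proposition}\label{prop:param}
Let $Z>0$, $p,p_Z\in\intt C^*$ and $\nu^*(p)=1$. Up to reparametrization, the $p$-calibrated curves that end on $\{z_p=Z\}$ are exactly the curves
\begin{equation}\label{param}
q(z)=\Id+\int_0^z\frac{v(s)}{\nu^*(p_s)^2}\,ds,\qquad z\in[0,Z],
\end{equation}
where $v(s)\in\partial\nu^*(p_s)$ is measurable. They are normal extremal trajectories, and they end in $D$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:wedge}, on such a calibrated curve $p_{z(t)}$ stays in a compact subset of $\intt C^*$. So $\dot z\ge c|u|$ with $c>0$, and we may take $z$ as the parameter. Then $\pr{p_z}{u}=1$, and \eqref{cal} says that $v=\nu^*(p_z)u$ belongs to $\partial\nu^*(p_z)$. Conversely, for any measurable selection $v$ and the control $u(t)=v(t)/\nu^*(p_t)$, problem \eqref{dz} has the solution $z=t$. Hence the corresponding curve is $p$-calibrated.

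The number $-y(v(z))$ is a supergradient of the concave Lipschitzian function $z\mapsto\nu^*(p_z)$. Therefore $(\ln y)'=y(v)/\nu^*(p_z)=-(\ln\nu^*(p_z))'$ a.e., and $y=1/\nu^*(p_z)$. Now $q'=yu$ gives \eqref{param}, and $\lam=p_z$ satisfies \eqref{pmp} with $\kappa=1$. Finally, the vectors $b-\Id$ and $q_1-b$ in \eqref{wedge} cannot both vanish, so $y>0$ on $\Delta(q_1)$.
\end{proof}

\section{Length maximizers}\label{sec:max}

\subsection{Optimality of normal extremal trajectories}

With the convention $1/0=+\infty$, define
$$
\Phi(p,Z)=\int_0^Z\frac{dz}{\nu^*(p_z)}\in(0,+\infty],\qquad p\in V^*,\quad Z>0.
$$
By Fatou's lemma and the upper semicontinuity of $\nu^*$, the function $\Phi$ is lower semicontinuous. Also $\Phi(cp,cZ)=\Phi(p,Z)$ for $c>0$.

\begin{lemma}\label{lem:cal}
Let $q_1\in J^+$, $Z=z_p(q_1)>0$ and $\Phi(p,Z)<+\infty$. Then $p,p_Z\in C^*$, and every admissible curve from $\Id$ to $q_1$ has length at most $\Phi(p,Z)$. Equality holds iff the curve is $p$-calibrated.
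\end{lemma}
\begin{proof}
We have $\nu^*(p_z)>0$ for a.e.\ $z\in[0,Z]$. Since $C^*$ is closed, it contains the segment $[p,p_Z]$. By concavity, $\nu^*(p_z)$ is positive and continuous for $0<z<Z$. By Lemma \ref{lem:wedge}, the set $T=\{t\mid 0<z(t)<Z\}$ is an interval on which $z(t)$ is monotone. From \eqref{young} and \eqref{dz} we get
$$
\int_T\nu(u)\,dt\le\int_T\frac{\dot z\,dt}{\nu^*(p_z)}=\Phi(p,Z),
$$
with equality iff \eqref{cal} holds on $T$.

For a.e.\ $t\notin T$ we have $\pr{p_a}{u(t)}=\dot z(t)=0$, where $a=z(t)\in\{0,Z\}$. If $\nu(u(t))>0$ for such a $t$, then \eqref{young} gives
$$
\nu^*(p_z)\le\frac{\pr{p_z}{u(t)}}{\nu(u(t))}=\mathrm{const}\cdot|z-a|,\qquad z\in[0,Z],
$$
which contradicts the finiteness of $\Phi(p,Z)$. So $\nu(u)=0$ a.e.\ outside $T$, and both sides of \eqref{cal} vanish there.
\end{proof}

\begin{theorem}\label{th:opt}
For any anti-norm on $\LL^{n+1}$, every normal extremal trajectory is a length maximizer. Conversely, every length maximizer from $\Id$ to a point $q_1\in I^+$ is a normal extremal trajectory, and then $d(q_1)=\Phi(p,z_p(q_1))$ for $p=\lam_0$.
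\end{theorem}
\begin{proof}
By left-invariance, it suffices to consider a normal trajectory from $\Id$ to some $q_1$. Put $p=\lam_0\in C^*$ and $Z=z_p(q_1)\ge0$.

If $Z>0$, then Propos.~\ref{prop:extr} shows that $\nu^*(p_z)\ge1/\max_t y(t)$ on $[0,Z]$ and that the trajectory is $p$-calibrated. By Lemma \ref{lem:cal}, it is optimal and has length $\Phi(p,Z)$.

If $Z=0$, then on any admissible curve from $\Id$ to $q_1$ the nonnegative function $\pr p{\dot q}$ has zero integral. Since $\nu^*(p)\ge1$, all such curves have zero length by \eqref{young}, so all of them are optimal.

The converse follows from Lemma \ref{lem:pmp} and item (1) of Propos.~\ref{prop:extr}. For $q_1\in I^+$ we have $Z>0$, which gives the value of $d(q_1)$.
\end{proof}

\subsection{The exponential mapping}

We call an anti-norm \emph{regular} if $\nu^*$ vanishes on $\partial C^*$, is smooth on $\intt C^*$, and has a Hessian $\nabla^2\nu^*$ of rank $n$ there. The Hessian at $\lam$ is then negative semidefinite with kernel $\R\lam$. Lorentzian metrics are regular.

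For a regular anti-norm, the curves \eqref{param} with the arclength parameter $t=\Phi(p,z)$ are given by the system
\begin{equation}\label{ham}
\dot q=y\,\nabla\nu^*(\lam),\qquad\dot\lam=-\nu^*(\lam)\,\e,\qquad q(0)=\Id,\quad\lam(0)=p,\quad\nu^*(p)=1.
\end{equation}
Its solution stays in $G\times\intt C^*$ up to the time $t_{\max}(p)=\sup\{\Phi(p,Z)\mid Z>0,\ p_Z\in\intt C^*\}$. Put $\Exp(p,t)=q(t)$ and
$$
N=\{(p,t)\mid\nu^*(p)=1,\ 0<t<t_{\max}(p)\},\qquad M=D\cap I^+.
$$

\begin{theorem}\label{th:exp}
For a regular anti-norm, $M$ is open, $\Exp:N\to M$ is a diffeomorphism, and $d(\Exp(p,t))=t$. In particular, $d$ is smooth on $M$, and each point of $M$ is reached by a unique arclength-parametrized maximizer.
\end{theorem}
\begin{proof}
Suppose that $\pr{r}{\nabla\nu^*(\lam)}=0$ for some $r\in C^*\setminus\{0\}$. Then $\lam$ minimizes the nonnegative function $\pr{r}{\nabla\nu^*(\cdot)}$, so $r$ lies in the kernel $\R\lam$ of the Hessian. This contradicts $\pr{\lam}{\nabla\nu^*(\lam)}=\nu^*(\lam)>0$. Thus $\nabla\nu^*(\lam)\in\intt C$, and Propos.~\ref{prop:param} gives $\Exp(N)\subset M$. By Th.~\ref{th:opt}, $d(\Exp(p,t))=t$.

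A point $q_1\in M$ is reached by a normal trajectory (Theorems \ref{th:exist} and \ref{th:opt}). Its covectors satisfy $\nu^*(\lam_t)>0$, so they lie in $\intt C^*$. By Propositions \ref{prop:extr} and \ref{prop:param}, $q_1=\Exp(p,t)$ for some $(p,t)\in N$. Any other maximizer to $q_1$ is $p$-calibrated by Lemma \ref{lem:cal}, so it is the same curve \eqref{param}. Hence $q_1=\Exp(p',t)$ implies $\nabla\nu^*(p')=\nabla\nu^*(p)$. Then the Hessian vanishes on $p'-p$ along the segment $[p,p']$. So $p'$ is proportional to $p$, and $p'=p$. Thus $\Exp$ is bijective.

Let $(\delta q,\delta\lam)$ solve the linearization of \eqref{ham}, with $\delta q(0)=0$ and with $\delta\lam(0)\ne0$ tangent to $\{\nu^*=1\}$. Differentiation gives
$$
\frac{d}{dt}\pr{\lam}{\delta q}=0,\qquad\frac{d}{dt}\pr{\delta\lam}{\delta q}=y\,\nabla^2\nu^*(\delta\lam,\delta\lam)\le0,
$$
and the inequality is strict at $t=0$. So for $t>0$ the vector $\delta q$ is nonzero and lies in $\ker\lam$, while $\pr\lam{\dot q}=1$. Therefore the differential of $\Exp$ is nondegenerate.
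\end{proof}

\section{Distance and spheres}\label{sec:dist}

\subsection{The distance formula}

\begin{theorem}\label{th:dist}
For any anti-norm on $\LL^{n+1}$ and any $q\in I^+$,
\begin{equation}\label{dist}
d(q)=\min_{p\in C^*\setminus\{0\}}\Phi(p,z_p(q))\in(0,+\infty].
\end{equation}
If $d(q)$ is finite and $p$ is a minimum point, then the length maximizers from $\Id$ to $q$ are exactly the $p$-calibrated curves that end at $q$.
\end{theorem}
\begin{proof}
For $p\in C^*\setminus\{0\}$ we have $z_p(q)>0$, and $d(q)\le\Phi(p,z_p(q))$ by Lemma \ref{lem:cal}. We need a covector that gives equality. For $q\in D$ it is provided by Theorems \ref{th:exist} and \ref{th:opt}. For $q\in E$ every $p$ will do, since $d(q)=+\infty$.

Let $q\in F$. Take $s_k\in(0,1)$, $s_k\to1$, and put $q^k=\Id+s_k(q-\Id)$. The set $\Delta(q^k)$ is the image of $\Delta(q)$ under the homothety with centre $\Id$ and ratio $s_k$. So $m(q^k)=1-s_k$ and $q^k\in D\cap I^+$. Choose unit covectors $p^k\in C^*$ with $d(q^k)=\Phi(p^k,z_{p^k}(q^k))$, and pass to a subsequence with $p^k\to p$. The segment from $q^k$ to $q$ is admissible, and $\Phi$ is lower semicontinuous. Therefore
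\begin{equation}\label{limit}
\Phi(p,z_p(q))\le\liminf_{k\to\infty} d(q^k)\le d(q)\le\Phi(p,z_p(q)).
\end{equation}

The last assertion is the equality case of Lemma \ref{lem:cal}.
\end{proof}

\begin{corollary}\label{cor:convex}
For every $R>0$ the set $\{q\in I^+\mid d(q)\ge R\}$ is convex in $V$. For a regular anti-norm, the part of the sphere $\{d=R\}$ lying in $M$ is the smooth, possibly empty, hypersurface $\{\Exp(p,R)\mid (p,R)\in N\}$.
\end{corollary}
\begin{proof}
The function $\Phi(p,\cdot)$ is nondecreasing. So, by \eqref{level}, the inequality $\Phi(p,z_p(q))\ge R$ defines in $I^+$ either the empty set or the intersection with an open or closed half-space. Now intersect over $p$. The second assertion follows from Th.~\ref{th:exp}.
\end{proof}

\begin{remark}
For norms, the counterpart of this convexity is the convexity of quasihyperbolic balls in convex domains, due to Martio and V\"ais\"al\"a {\em\cite{mv}} and to Rasila and Talponen {\em\cite{rt}}.
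\end{remark}

\subsection{The distance on the set $F$}

For a Lorentzian metric of curvature $K<0$ on the plane, the distance equals $\pi/\sqrt{-K}$ on $F$ \cite{sachkov}. In general the role of this number is played by
$$
\delta=\sup\{\Phi(p,Z)\mid Z>0,\ \ p,p_Z\in\intt C^*\}\in(0,+\infty].
$$
By a \emph{chord} we mean a segment $[p,p_Z]$, $Z>0$, that equals the intersection of $C^*$ with the line $p+\R\e$.

\begin{theorem}\label{th:F}
\begin{itemize}
\item[$(1)$] Let $q\in F\cap I^+$, and let $b\in\Delta(q)$, $y(b)=0$. Then $d(q)$ is the infimum of $\Phi(p,Z)$ over the chords such that $\pr{p}{b-\Id}=\pr{p_Z}{q-b}=0$ (with $\inf\emptyset=+\infty$).
\item[$(2)$] If $\nu^*$ vanishes on $\partial C^*$, then no length maximizer goes from $\Id$ to $F\cap I^+$.
\item[$(3)$] We have $\sup_Dd=\delta$, and $d\le\delta$ on $F\cap I^+$.
\item[$(4)$] If $n=1$, then $d\equiv\delta$ on $F$.
\end{itemize}
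\end{theorem}
\begin{proof}
(1) Let $Z=z_p(q)>0$ and $\Phi(p,Z)<+\infty$. Then $p,p_Z\in C^*$, and both terms on the left in \eqref{wedge} vanish. Consequently,
$$
\pr{p_z}{b-\Id}=z,\qquad\pr{p_z}{q-b}=(Z-z)\,y(q).
$$
So $p_z\notin C^*$ for $z\notin[0,Z]$, and $[p,p_Z]$ is a chord of the required kind. Conversely, for such a chord $\pr{p_Z}{q}=\pr{p_Z}{b}=\pr pb=\pr p\Id$, that is, $Z=z_p(q)$. It remains to apply \eqref{dist}.

(2) The initial covector $p$ of a maximizer satisfies $\nu^*(p)\ge1$ and $\Phi(p,z_p(q))<+\infty$. By the proof of (1), $p\in\partial C^*$, a contradiction.

(3) Propos.~\ref{prop:param} and Lemma \ref{lem:cal} give $\sup_Dd\ge\delta$. Now let $q\in D$, $q\ne\Id$. The linear mapping $Sv=v-y(v)(q-\Id)/y(q)$ has determinant $1/y(q)$, and $\pr{p_{z_p(q)}}{v}=\pr{p}{Sv}$ for all $p$, $v$.

Suppose that $v+Sv'=0$ for some $v,v'\in C\setminus\{0\}$. Then $v+v'=y(v')(q-\Id)/y(q)$, and $y(v')>0$ because $C$ contains no lines. After rescaling, $y(v')=y(q)$. Then the point $\Id+v=q-v'$ lies in $\Delta(q)\cap\{y=0\}$, which is impossible.

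Thus the closed convex cones $C$ and $-SC$, which contain no lines, meet only at zero. So some $p$ is positive on both $C\setminus\{0\}$ and $SC\setminus\{0\}$. For $Z=z_p(q)>0$ this means that $p,p_Z\in\intt C^*$, whence $d(q)\le\Phi(p,Z)\le\delta$. The bound passes to $F\cap I^+$ by \eqref{limit}.

(4) For $q\in J^+\setminus I^+$ the set $\Delta(q)$ is the segment $[\Id,q]$, so $F\subset I^+$. If $F\ne\emptyset$, then $\pm\e\notin C^*$. In this case all chords are homothetic and meet $\intt C^*$, and $\Phi=\delta$ on each of them. Now (1) gives $d\ge\delta$ on $F$, and (3) gives $d\le\delta$.
\end{proof}

\section{Other Lie groups}\label{sec:groups}

A closed timelike curve makes the distance infinite on all of $J^+$, and then no curve is optimal. So we ask on which groups the first assertion of Th.~\ref{th:opt} holds for all chronological anti-norms.

\subsection{Groups with an Abelian ideal of codimension one}

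On the group $G_A$ the control system reads $\dot x=e^{sA}u$, $\dot s=w$, $(u,w)\in C$.

\begin{lemma}\label{lem:ideal}
Let $G$ be simply connected, and suppose that an Abelian ideal of codimension one in $\lg$ does not meet $\intt C$. Then all normal extremal trajectories are optimal.
\end{lemma}
\begin{proof}
We may assume that $G=G_A$ and $w\ge0$ on $C$. Take a normal trajectory from $(0,0)$ to $(x_1,s_1)$. Its covector is $(\xi,\eta(t))$ with constant $\xi$, and $s(t)$ takes every value in $[0,s_1]$. For $s\in[0,s_1]$ put
$$
\varphi(s)=\sup\{\nu(u,1)-\pr{\xi}{e^{sA}u}\mid(u,1)\in C\}.
$$
This function is lower semicontinuous, and $\varphi(s(t))\le\eta(t)$ by \eqref{pmp}. In particular, it is bounded. We have
$$
\nu(u,w)\le\pr{\xi}{e^{sA}u}+\varphi(s)w,\qquad(u,w)\in C,\quad s\in[0,s_1].
$$
For $w>0$ this follows from the definition, and for $w=0$ from \eqref{pmp}. Hence each admissible curve with the same endpoints has length at most $\pr\xi{x_1}+\int_0^{s_1}\varphi\,ds$. The length of our trajectory is $\pr\xi{x_1}+\int\eta\dot s\,dt$, which is not smaller.
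\end{proof}

\begin{lemma}\label{lem:closed}
Closed timelike curves exist in each of the following cases:
\begin{itemize}
\item[$(1)$] $G=G_A$, the matrix $A$ has no real eigenvalues, and the ideal $\R^n$ meets $\intt C$;
\item[$(2)$] $G$ is the three-dimensional Heisenberg group, and the centre of $\lg$ meets $\intt C$.
\end{itemize}
\end{lemma}
\begin{proof}
(1) Let $W\subset\R^n$ be the convex cone generated by the vectors $e^{sA}u$, where $s\in\R$ and $(u,0)\in\intt C$. It has nonempty interior. If $W\ne\R^n$, then its dual cone is nonzero, contains no lines, and is invariant under $e^{sA^T}$. By Brouwer's theorem, $e^{sA^T}$ then has a positive eigenvalue, which is false for small $s>0$. So $\R^n$ is generated as a cone by finitely many such vectors $e^{s_iA}u_i$.

Since $w$ takes both signs on $\intt C$, some timelike curve from $(0,0)$ visits all the levels $s=s_i$ and ends at a point $(x,0)$. At the level $s_i$ insert a piece with the control $(u_i,0)$ and duration $t_i\ge0$. This shifts the endpoint by $\sum t_ie^{s_iA}u_i$, and the shift can be made equal to $-x$.

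(2) This case is well known. Take a central $Z\in\intt C$ and vectors $X,Y$ such that $Z\pm X,\ Z\pm Y\in\intt C$ and $[X,Y]=-\eps Z$, $\eps>0$. The product $e^{t(Z+X)}e^{t(Z+Y)}e^{t(Z-X)}e^{t(Z-Y)}=e^{(4t-\eps t^2)Z}$ equals $\Id$ for $t=4/\eps$.
\end{proof}

\subsection{Metrics with conjugate points}

We call $G$ \emph{focusing} if it has a chronological Lorentzian metric with a pair of conjugate points on a timelike geodesic. An open convex cone $O\subset\lg$ (possibly a half-space) is called \emph{chronological} if no closed piecewise $C^1$ curve has its control in $O$. For $\theta\in\lg^*$ we write $\omega_\theta(X,Y)=\theta([X,Y])$.

The next lemma uses a degeneration to a two-step nilpotent algebra. This device is known from Riemannian geometry \cite{milnor, lauret}. Here the light cone has to be kept inside $O$ during the degeneration.

\begin{lemma}\label{lem:heis}
Let $O$ be a chronological cone and $\theta\in\lg^*$. Suppose that vectors $X_0,X_1,X_2\in\ker\theta$ satisfy
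$$
X_0\in O,\qquad\omega_\theta(X_0,X_1)=\omega_\theta(X_0,X_2)=0,\qquad\omega_\theta(X_1,X_2)\ne0.
$$
Then $G$ is focusing.
\end{lemma}
\begin{proof}
Extend these vectors to a basis $X_0,\dots,X_k$ of $\ker\theta$ in which all $X_i$, $i\ne1,2$, are $\omega_\theta$-orthogonal to $X_1$ and $X_2$. Take $Z\notin\ker\theta$. Let $g_\eps$ be the Lorentzian metric with the orthonormal frame $\eps X_0,\dots,\eps X_k,\eps^2Z$, where the first vector is timelike and future directed. After shrinking $X_1,\dots,X_k,Z$, the timelike future cone of $g_\eps$ lies in $O$ for all $\eps\in(0,1]$. So these metrics are chronological. We rescale $\theta$ so that $\theta(Z)=1$.

As $\eps\to0$, the structure constants of the frame tend to those of the nilpotent algebra with $[X_i,X_j]=\omega_\theta(X_i,X_j)Z$ and central $Z$. Consider its simply connected group, with the orthonormal frame $X_0,\dots,X_k,Z$ and exponential coordinates. Geodesics there are defined for all times. Along a geodesic the component $u_Z$ of the control is constant, and
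$$
\dot x_1=u_1,\quad\dot x_2=u_2,\qquad\dot u_1=-cu_2,\quad\dot u_2=cu_1,\qquad c=u_Z\,\omega_\theta(X_1,X_2).
$$
Take a timelike geodesic from the identity with $c\ne0$ and $(u_1,u_2)\ne0$. The rotations of $\spann(X_1,X_2)$ that fix the other frame vectors are isometric automorphisms. Their Killing field $x_1\partial_{x_2}-x_2\partial_{x_1}$ restricts to a nonzero Jacobi field, which vanishes at $t=0$ and $t=2\pi/|c|$.

Fix $T>2\pi/|c|$. In a parallel orthonormal frame of the normal bundle of a timelike geodesic, the Jacobi equation is $\ddot J+R(t)J=0$ with a symmetric matrix $R(t)$. In the left-invariant frame, the geodesic equation, the parallel transport equation and the curvature are polynomial in the structure constants. So, for fixed initial data, $R(t)$ depends on these constants continuously, uniformly on $[0,T]$. By Jacobi's criterion, a conjugate time in $(0,T)$ exists iff the form $\int_0^T(|\dot J|^2-\pr{RJ}{J})\,dt$, $J(0)=J(T)=0$, takes a negative value. This condition is open, so it holds for $g_\eps$ with small $\eps$.
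\end{proof}

\begin{lemma}\label{lem:sub}
Suppose that $G$ is not focusing, and that a subalgebra $\lh\subset\lg$ bounds a chronological half-space $O$. Then $[X,Y]\in\spann(X,Y)$ for all $X,Y\in\lh$.
\end{lemma}
\begin{proof}
Otherwise there are $X_1,X_2\in\lh$ and $\theta\in\lg^*$ with $\theta(X_1)=\theta(X_2)=0$ and $\omega_\theta(X_1,X_2)=1$. Take $X_0\in O$. Adding a multiple of $[X_1,X_2]$, we achieve $\theta(X_0)=0$. Adding a combination of $X_1$ and $X_2$, we then achieve $\omega_\theta(X_0,X_1)=\omega_\theta(X_0,X_2)=0$. The added vectors lie in $\lh$, so $X_0$ stays in $O$. This contradicts Lemma \ref{lem:heis}.
\end{proof}

\begin{lemma}\label{lem:real}
Let $A$ be a nonscalar matrix with a real eigenvalue. If $G_A$ is not focusing, then $n=2$ and $A$ is nilpotent.
\end{lemma}
\begin{proof}
Put $B=A^T$. If $B\xi_0=a\xi_0$ with real $a$ and $\xi_0\ne0$, then $\frac d{dt}\pr{\xi_0}{x}=e^{as}\pr{\xi_0}{u}$. So the half-spaces $\pm\pr{\xi_0}{u}>0$ are chronological. Their boundary is the subalgebra $\ker\xi_0\rtimes\R$, and Lemma \ref{lem:sub} shows that $A$ is scalar on $\ker\xi_0$. Thus $A$ is scalar on every invariant hyperplane. In particular, $A-\beta$ has rank one for some $\beta\in\R$.

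If $n\ge3$, choose a hyperplane that contains the image of $A-\beta$ and differs from its kernel. It is invariant, and the restriction of $A-\beta$ to it has rank one, hence is not scalar. This contradiction shows that $n=2$.

Let $a,b\in\R$ be the eigenvalues of $A$, $|a|\le|b|$. We assume that $b\ne0$ and show that $G_A$ is focusing.

\emph{The case $a+b\ne0$.} Then $-ab<b^2$, so there is $h$ with $\max(0,-ab)<h<b^2$. Take $\xi$ such that $\xi$, $B\xi$ are independent, and define a quadratic form by $Q(c_1\xi+c_2B\xi)=c_1^2-hc_2^2$. Consider the Lorentzian metric whose Hamiltonian at a covector $(\zeta,\eta)$ is $\frac12(\eta^2-Q(e^{sB}\zeta))$. The eigenvector $\xi_0=B\xi-b\xi$ of $B$ satisfies $Q(\xi_0)=b^2-h>0$. So the covector $(\xi_0,0)$ is timelike, and the metric is chronological.

For $f(s)=Q(e^{sB}\xi)$, the identity $B^2=(a+b)B-ab$ gives
$$
f(0)=1,\qquad f'(0)=0,\qquad f''(0)=-2c^2,\qquad c=\sqrt{h+ab}>0.
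$$
Along the geodesics with $\zeta=\xi$ we have $\ddot s=f'(s)/2$, and $\dot x$ is a function of $s$. So $s\equiv0$ gives a timelike geodesic. Varying $\dot s(0)$, we get a Jacobi field with $\delta s=\sin ct$ and $\delta\dot x=\mathrm{const}\cdot\sin ct$. It vanishes at $t=0$ and $t=2\pi/c$.

\emph{The case $a+b=0$.} We may take $A=\operatorname{diag}(1,-1)$. The Lorentzian metric
$$
g=ds^2-2\,dx_1dx_2-e^{-2s}dx_1^2
$$
is left-invariant. It is chronological since $dx_1\ne0$ on timelike vectors. Its geodesic equations are $\ddot x_1=0$, $\ddot s=e^{-2s}\dot x_1^2$, $\dot x_2+e^{-2s}\dot x_1=\mathrm{const}$. They have the solutions
$$
x_1=t,\qquad s=\ln\frac{\cosh kt}{k},\qquad x_2=ct-k\tanh kt,\qquad g(\dot q)=k^2-2c.
$$
The geodesic with $k=c=1$ is timelike. The derivative $\partial_k+\mu\partial_c$ of the family is the Jacobi field
$$
\delta x_1=0,\qquad\delta s=t\tanh t-1,\qquad\delta x_2=\mu t-\tanh t-t/\cosh^2t.
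$$
Let $t_*\tanh t_*=1$. For a suitable $\mu$ this field vanishes at both $t_*$ and $-t_*$.
\end{proof}

\begin{lemma}\label{lem:perfect}
If $G$ is simply connected, $\lg=[\lg,\lg]$, and $G$ has a chronological Lorentzian metric, then $G$ is focusing.
\end{lemma}
\begin{proof}
Suppose that $G$ is not focusing, and let $O$ be the timelike future cone of the given metric. Let $\theta\in\lg^*$ take both signs on $O$, and choose $X_0\in O\cap\ker\theta$. If $\omega_\theta$ had rank at least 4 on $\ker\theta$, it would be nonzero on $\{X\in\ker\theta\mid\omega_\theta(X_0,X)=0\}$, contrary to Lemma \ref{lem:heis}. So this rank is at most 2, that is,
\begin{equation}\label{rank}
\theta\wedge\omega_\theta\wedge\omega_\theta=0.
\end{equation}
This polynomial identity holds for a nonempty open set of $\theta$. Hence it holds for all covectors on the complexification $\lg_{\mathbb C}$ and on its quotients.

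Let $\lr$ be the radical of $\lg_{\mathbb C}$. In $\lg_{\mathbb C}/\lr\ne0$, let $\theta$ be Killing dual to a regular element of a Cartan subalgebra. The sum of the root spaces lies in $\ker\theta$, and $\omega_\theta$ is nondegenerate on it. By \eqref{rank} there are only two roots, so $\lg_{\mathbb C}/\lr=\lsl_2(\mathbb C)$.

If $\lr\ne0$, then the theorems of Levi and Weyl give a quotient $\lsl_2(\mathbb C)\ltimes W$ of $\lg_{\mathbb C}$, where the ideal $W$ is Abelian and irreducible. Its highest weight $k$ is positive because $\lg=[\lg,\lg]$. Let $H,X_+,X_-$ be the standard basis of $\lsl_2(\mathbb C)$, let $w_0$ be a highest vector, and $w_j=X_-^jw_0$. Let $\theta$ equal 1 on $X_-$ and $w_0$, and vanish on $H$, $X_+$ and $w_j$, $j\ge1$. On the vectors $H,\ X_--w_0,\ X_+,\ w_1\in\ker\theta$, the only nonzero pairings are
$$
\omega_\theta(H,X_--w_0)=-2-k,\qquad\omega_\theta(X_+,w_1)=k.
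$$
This contradicts \eqref{rank}.

So $G$ is $\mathrm{SU}(2)$ or the universal cover of $\mathrm{SL}(2,\R)$. In the first group all one-parameter subgroups are periodic, and there is no chronological metric. The second group with its Killing metric is the simply connected anti-de Sitter space. It is chronological and has conjugate points on timelike geodesics. Both cases contradict our assumptions.
\end{proof}

\subsection{Classification}

\begin{theorem}\label{th:class}
Let $G$ be a simply connected Lie group, $\dim G\ge2$, that has at least one chronological left-invariant Lorentzian metric. The following conditions are equivalent:
\begin{itemize}
\item[$(1)$] for every chronological left-invariant anti-norm, all normal extremal trajectories are optimal;
\item[$(2)$] for every chronological left-invariant Lorentzian metric, all timelike geodesics are optimal;
\item[$(3)$] no chronological left-invariant Lorentzian metric has conjugate points on a timelike geodesic;
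\item[$(4)$] $G$ is isomorphic to $\R^{n+1}$, to $\LL^{n+1}$, to the three-dimensional Heisenberg group, or to a group $G_A$ where $A$ has no real eigenvalues.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (1) implies (2). Further, (2) implies (3), since a timelike geodesic is not optimal beyond a conjugate point \cite{beem}.

$(3)\Rightarrow(4)$. By Lemma \ref{lem:perfect}, $\lg\ne[\lg,\lg]$, so $\lg$ has an ideal $\lh$ of codimension one. Every such ideal is the kernel of the differential of a homomorphism $G\to\R$. Hence it bounds a chronological half-space, and Lemma \ref{lem:sub} applies to it.

We claim that some ideal of codimension one is Abelian. If $\lh$ is not, then Lemma \ref{lem:milnor} gives $\lh=\R Y\oplus\lb$, where $\lb=[\lh,\lh]\ne0$ is Abelian and $\ad Y$ is the identity on $\lb$. Note that $\lb$ is an ideal of $\lg$. Take $X\notin\lh$. The element $[X,Y]\in\lh$ acts on $\lb$ by $[\ad X,\ad Y]=0$, so it lies in $\lb$. Thus $[\lg,\lg]\subset\lb$, and $\R X\oplus\lb$ is another ideal of codimension one. By Lemma \ref{lem:sub}, $\ad X$ acts on $\lb$ as a scalar $\beta$. Then the ideal $\R(X-\beta Y)\oplus\lb$ is Abelian, which proves the claim.

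So $G=G_A$. By Lemma \ref{lem:real}, the matrix $A$ is scalar, or has no real eigenvalues, or is a nonzero nilpotent $2\times2$ matrix. The last case gives the Heisenberg group.

$(4)\Rightarrow(1)$. For $\LL^{n+1}$ this is Th.~\ref{th:opt}. For the other groups we find an ideal as in Lemma \ref{lem:ideal}. For $\R^{n+1}$, take any supporting hyperplane of $C$. If $A$ has no real eigenvalues, then the ideal $\R^n$ misses $\intt C$ by Lemma \ref{lem:closed}. In the Heisenberg algebra the centre misses $\intt C$ by the same lemma. By the separation theorem, so does some plane containing the centre, and every such plane is an Abelian ideal.
\end{proof}

\begin{remark}
The proof shows that a chronological metric exists whenever $G$ is simply connected and $\lg\ne[\lg,\lg]$. So Th.~$\ref{th:class}$ covers all simply connected solvable groups of dimension at least two.
\end{remark}

\begin{corollary}\label{cor:all}
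Let $G$ be a connected Lie group, $\dim G\ge2$. All timelike geodesics of all left-invariant Lorentzian metrics on $G$ are optimal iff $G$ is isomorphic to $\R^{n+1}$ or $\LL^{n+1}$.
\end{corollary}
\begin{proof}
Sufficiency follows from Lemma \ref{lem:ideal} and Th.~\ref{th:opt}. Conversely, optimality forces all the metrics to be chronological. Any nonzero vector is timelike for some metric, so $G$ has no circle subgroups. Then its maximal compact subgroup is trivial, and $G$ is simply connected. Now Th.~\ref{th:class} applies, and Lemma \ref{lem:closed} excludes the last two cases of its item (4).
\end{proof}

\section{Examples}\label{sec:ex}

We return to $G=\LL^{n+1}$. The first example recovers the known quadratic case. The other three show which of its features depend on the anti-norm.

\subsection{Lorentzian metrics}

Let $\nu=\sqrt Q$, where $Q$ has signature $(+,-,\dots,-)$. Identify $V^*$ with $V$ by means of $Q$, so that $\nu^*=\sqrt Q$, and put $K=Q(\e)$. System \eqref{ham} becomes $\dot q=y^2\lam$, $\dot\lam=-\e/y$. The functions $r=1/y$ and $\sigma=Q(q-\Id)/2$ satisfy $\ddot r=Kr$, $\dot\sigma=y^2z$, $\dot z=r$. Hence $\rho=\sigma r$ solves $\ddot\rho=1+K\rho$, $\rho(0)=\dot\rho(0)=0$. By Th.~\ref{th:exp},
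$$
\frac{\cosh(\sqrt K\,d(q))-1}{K}=\frac{Q(q-\Id)}{2y},\qquad q\in M,
$$
where the left-hand side means $d^2/2$ for $K=0$. This is the classical distance of a space of constant curvature $K$. For $n=1$ its level sets are the hyperbolas found in \cite{sachkov}.

\subsection{Power anti-norms on the plane}

Let $n=1$ and $C=\{u_1\ge|u_2|\}$, so that $F=\{x=y+1\}$. For $0<a<1$ consider the regular anti-norm
$$
\nu=(u_1+u_2)^a(u_1-u_2)^{1-a},\qquad\nu^*(\xi,\eta)=\Big(\frac{\xi+\eta}{2a}\Big)^a\Big(\frac{\xi-\eta}{2(1-a)}\Big)^{1-a}.
$$
By Th.~\ref{th:F}, no maximizer reaches $F$, and
$$
d|_F=\int_{-1}^1\frac{d\eta}{\nu^*(1,\eta)}=\frac{2\pi\,a^a(1-a)^{1-a}}{\sin\pi a}.
$$
For $a=1/2$ this gives the value $\pi$ from \cite{sachkov}.

\subsection{Piecewise linear anti-norms on the plane}

Keep the same cone. For $\nu=u_1$ we have $\nu^*=\xi-|\eta|$ on $C^*$, so the distance is infinite already on $F$.

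For $\nu=u_1-|u_2|$ we have $\nu^*=\xi$ on $C^*$, and $d|_F=2$. For each $h\in(0,\min(1,y)]$, the broken line with vertices $(0,1)$, $(1-h,h)$, $(1+h,h)$, $(1+y,y)$ has length 2. Thus every point of $F$ is reached by infinitely many maximizers, and the hypothesis in item (2) of Th.~\ref{th:F} cannot be dropped.

\subsection{Bogoslovsky anti-norms in dimension three}

Let $n=2$, $Q=u_1^2-u_2^2-u_3^2$, $C=\{Q\ge0,\ u_1\ge0\}$, and $\nu=Q^{(1-a)/2}(u_1+u_2)^a$ with $0<a<1$. On $\intt C^*$ we have
$$
\nu^*(\xi_1,\xi_2,\eta)=\frac{(\xi_1^2-\xi_2^2-\eta^2)^{(1+a)/2}}{c_a\,(\xi_1-\xi_2)^a},\qquad c_a=(1+a)^{(1+a)/2}(1-a)^{(1-a)/2}.
$$
Take $q=(x_1,x_2,y)\in G$ with $x_1>0$ and $x_1^2-x_2^2=(y+1)^2$. Then $q\in I^+$ and $b=(x_1,x_2,0)/(y+1)\in\Delta(q)$. Put $p=(x_1,-x_2,y+1)$, so that $Z=z_p(q)=2(y+1)$. Identity \eqref{wedge} shows that $q\in F$. Up to homothety, $[p,p_Z]$ is the only chord in item (1) of Th.~\ref{th:F}. Therefore
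$$
d(q)=c_a\,\mathrm{B}\Big(\frac12,\frac{1-a}2\Big)\Big(\frac{x_1+x_2}{y+1}\Big)^a,
$$
where $\mathrm B$ is the beta function. So the distance takes all positive values on $F$, and item (4) of Th.~\ref{th:F} does not extend to $n=2$.

\end{document}
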